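# The nonderivative gradient sampling algorithm: a counterexample and a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's main theorem on nonderivative gradient sampling asserts that, with probability 1, either the objective values tend to $-\infty$ or all cluster points are Clarke stationary. We show that it is false as stated: with mollifier parameters $\alpha_k=1/k$, the method can stay forever at a nonstationary point of a maximum of three linear functions on $\mathbb R^3$. We give a short proof of the full conclusion, for the unchanged algorithm and any locally Lipschitz objective, under a summability condition on $\{\alpha_k\}$. This condition holds when $\alpha_k$ decreases fast enough, at a rate depending on the objective. It also holds almost surely for a random sequence whose law does not depend on the objective.

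**Key words.** gradient sampling, nonsmooth optimization, derivative-free optimization, averaged functions, Clarke subdifferential

**AMS subject classifications.** 65K10, 90C26

## 1. Introduction

The *gradient sampling* (GS) algorithm [BLO05, Kiw07] takes its search direction from the shortest vector in the convex hull of gradients sampled near the current iterate. Kiwiel's *nonderivative sampling* (NS) algorithm [Kiw09] replaces these gradients by Gupal's random difference quotients [Gup77], with increments $\alpha_k\downarrow0$.

The main result of that paper [Kiw09, Thm. 3.8] concerns a locally Lipschitz $f:\mathbb R^n\to\mathbb R$ that is continuously differentiable on an open dense set. For iterates $x^k$, stationarity targets $\nu_k$ and sampling radii $\epsilon_k$, it asserts the following.

> **(C)** With probability 1, either $f(x^k)\downarrow-\infty$, or $\nu_k\downarrow0$, $\epsilon_k\downarrow0$ and every cluster point of $\{x^k\}$ is Clarke stationary.

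No rate is imposed on $\alpha_k$. **In this generality (C) is false** (Theorem 4.1), so no proof at the stated strength exists. The failure is unrelated to the full-measure hypothesis that [BCLOS20] found to be missing from the GS theory, since our example is convex and piecewise linear. We refer throughout to the July 2009 report, which we have not compared with the journal version.

We prove the following instead, assuming of $f$ only that it is locally Lipschitz. For every sequence $\alpha_k\downarrow0$, (C) holds with stationarity weakened to the vanishing of the aggregate estimates along a subsequence converging to the cluster point (Theorem 3.3). Under the summability condition (3.3), it holds in full (Theorem 3.4).

The proof needs two lemmas, against seven in [Kiw09]. The analyses in [BLO05, Kiw07, Kiw09] construct open sets of good samples that serve all iterates near a limit point. We avoid this because a run that makes only finitely many radius reductions, and has bounded objective values, eventually stops moving altogether. It then samples independently from one fixed ball, and the Borel–Cantelli lemma applies. Continuity of $\nabla f$ plays no role.

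Several ingredients are known. The use of Carathéodory's theorem comes from [BLO05]. That the limited line search eventually returns only null steps is noted in [Kiw09, §4.6] and exploited for GS in [MaS19]. Lemma 3.2 is a step from [Kiw07, Kiw09], which we prove with a potential function in the manner of [Car76]. A related failure of probabilistic direct search, caused by overly frequent step reductions, is analyzed in [HuZ26]. We know of no earlier counterexample to (C).

Section 2 recalls the method, section 3 proves convergence, and section 4 gives the counterexample. Section 5 describes three explicit ways of securing (C).

## 2. The NS algorithm

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and hence differentiable almost everywhere by Rademacher's theorem. Write $|\cdot|$ for the 2-norm and $B(x,\epsilon)$ for a closed ball. The Clarke subdifferential $\bar\partial f(x)$ is the convex hull of all limits of gradients at points tending to $x$, and $x$ is *stationary* if $0\in\bar\partial f(x)$. The set $\bar\partial f(x)$ is compact, and for each $\delta>0$ we have $\bar\partial f(y)\subset\bar\partial f(x)+B(0,\delta)$ for all $y$ near $x$ [Cla83].

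Let $\mathbb B_\infty:=[-\frac12,\frac12]^n$ and $Z:=\mathbb B_\infty^n$. For $\zeta\in\mathbb B_\infty$, let $P_i^\pm\zeta$ denote $\zeta$ with its $i$th coordinate replaced by $\pm\frac12$. For $\alpha\in(0,1]$ and $z=(\zeta^1,\dots,\zeta^n)\in Z$, Gupal's estimate $\gamma(y,\alpha,z)\in\mathbb R^n$ has components

$$\gamma_i(y,\alpha,\zeta^i):=\frac{f(y+\alpha P_i^+\zeta^i)-f(y+\alpha P_i^-\zeta^i)}{\alpha}.\tag{2.1}$$

These are bounded in modulus by any Lipschitz constant of $f$ on $y+\mathbb B_\infty$. The Steklov average $f_\alpha(y):=\int_{\mathbb B_\infty}f(y+\alpha\zeta)\,d\zeta$ is continuously differentiable, with

$$\nabla f_\alpha(y)=\int_{\mathbb B_\infty}\nabla f(y+\alpha\zeta)\,d\zeta=\int_Z\gamma(y,\alpha,z)\,dz\tag{2.2}$$

(cf. [ENW95]). The first equality follows by dominated convergence, and the second by integrating the $i$th component in $\zeta_i$ first. The definition of the derivative gives

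$$\lim_{\alpha\downarrow0}\,\sup_{z\in Z}|\gamma(y,\alpha,z)-\nabla f(y)|=0\quad\text{if $f$ is differentiable at $y$}.\tag{2.3}$$

Let $\Phi(v^1,\dots,v^m)$ be the minimum-norm element of $\operatorname{co}\{v^1,\dots,v^m\}$. The map $\Phi$ is continuous: when its arguments converge, any cluster point of its values lies in the limiting hull and has minimum norm there.

We state the method in the setting of (C). Both optimality tolerances are then zero, so the stopping test is never met and may be left out.

**Algorithm 2.1** (NS algorithm). Fix $x^1\in\mathbb R^n$, $\epsilon_1,\nu_1>0$, $\beta,\kappa,\underline t,\mu,\theta\in(0,1)$, $m\ge n+1$, and $\alpha_k\downarrow0$ in $(0,1]$. For $k=1,2,\dots$, do the following.

*Step 1* (sampling). For $l=1,\dots,m$, draw $u^{kl}$ uniformly from $B(0,1)$ and $z^{kl}$ uniformly from $Z$, all draws being independent. Put
$$x^{kl}:=x^k+\epsilon_ku^{kl},\qquad \gamma^{kl}:=\gamma(x^{kl},\alpha_k,z^{kl}),\qquad g^k:=\Phi(\gamma^{k1},\dots,\gamma^{km}).$$

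*Step 2* (reduction). If $|g^k|\le\nu_k$, end the iteration with $\nu_{k+1}:=\theta\nu_k$, $\epsilon_{k+1}:=\mu\epsilon_k$ and $x^{k+1}:=x^k$.

*Step 3* (line search). Otherwise keep $\nu_{k+1}:=\nu_k$ and $\epsilon_{k+1}:=\epsilon_k$. Put $d^k:=-g^k/|g^k|$ and $t^k_{\min}:=\min\{\underline t,\kappa\epsilon_k/3\}$, and choose any $t^k_{\rm ini}\ge t^k_{\min}$. Try $t=t^k_{\rm ini},\kappa t^k_{\rm ini},\kappa^2t^k_{\rm ini},\dots$ while $t\ge t^k_{\min}$. At the first $t$ with
$$f(x^k+td^k)\le f(x^k)-\beta t|g^k|,$$
the search *succeeds* and $x^{k+1}:=x^k+td^k$. If there is none, it *fails* and $x^{k+1}:=x^k$.

The choice of $t^k_{\rm ini}$ may depend measurably on the samples drawn so far. Every iteration satisfies

$$f(x^{k+1})\le f(x^k)-\beta|g^k|\,|x^{k+1}-x^k|.\tag{2.4}$$

A successful search lowers $f$ by at least $\beta\nu_kt^k_{\min}$. The last trial step of a failed search lies in $[t^k_{\min},\epsilon_k/3]$.

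## 3. Convergence analysis

The first lemma describes repeated sampling from a fixed ball.

**Lemma 3.1.** *Fix $x\in\mathbb R^n$ and $\epsilon>0$. Let $y^{kl}$ and $z^{kl}$ be independent and uniform on $B(x,\epsilon)$ and $Z$, respectively, and let $h^k:=\Phi(\{\gamma(y^{kl},\alpha_k,z^{kl})\}_{l=1}^m)$. There is a nonrandom vector $g$ that is a cluster point of $\{h^k\}$ with probability 1 and that, if nonzero, satisfies*

$$f(x-tg/|g|)\le f(x)-t|g|\quad\text{for }0\le t<\epsilon.\tag{3.1}$$

*Proof.* Let $S$ be the support of the law of $\nabla f(y)$ for $y$ uniform on $B(x,\epsilon)$. This set is compact. Let $g$ be the minimum-norm element of $\operatorname{co}S$. Then $\langle\nabla f,g\rangle\ge|g|^2$ almost everywhere on the ball. If $g\ne0$, $t<\epsilon$ and $\alpha$ is small, (2.2) gives $\langle\nabla f_\alpha,g\rangle\ge|g|^2$ on the segment from $x$ to $x-tg/|g|$. Integrating along it and letting $\alpha\downarrow0$ yields (3.1).

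Since $m\ge n+1$, Carathéodory's theorem gives $v^1,\dots,v^m\in S$ with $g=\Phi(v^1,\dots,v^m)$. Take one sample $\{(y^l,z^l)\}_{l=1}^m$ as in the statement, put $h:=\Phi(\{\nabla f(y^l)\}_{l=1}^m)$, and fix $\delta>0$. As $\Phi$ is continuous and each $v^l$ lies in the support, $\mathbb P(|h-g|<\delta)>0$.

The vector $\Phi(\{\gamma(y^l,\alpha_k,z^l)\}_{l=1}^m)$ has the law of $h^k$, and it tends to $h$ almost surely by (2.3). Fatou's lemma therefore gives
$$\liminf_k\mathbb P(|h^k-g|<\delta)\ge\mathbb P(|h-g|<\delta)>0.$$
The $h^k$ are independent, so by the second Borel–Cantelli lemma, $|h^k-g|<\delta$ infinitely often with probability 1. Now let $\delta=1,\frac12,\frac13,\dots$. $\square$

The second lemma is deterministic.

**Lemma 3.2.** *If a run of Algorithm 2.1 makes infinitely many reductions and $\bar x$ is a cluster point of $\{x^k\}$, then*

$$x^k\to\bar x\ \text{ and }\ g^k\to0\quad\text{along some subsequence }K.\tag{3.2}$$

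*Proof.* Otherwise there is $r>0$ such that, for large $k$, $|x^k-\bar x|<r$ implies $|g^k|\ge r$. Put
$$p_k:=|x^k-\bar x|+\frac{f(x^k)-f(\bar x)}{\beta r}.$$
Since $f(x^k)\downarrow f(\bar x)$, both terms are nonnegative and $\liminf_kp_k=0$. If $k$ is large and $p_k<r$, then $|g^k|\ge r$, and (2.4) gives $p_{k+1}\le p_k$. Hence $p_k<r$ for all large $k$. But then $|g^k|\ge r>\nu_k$ for all large $k$, so the reductions cease, a contradiction. $\square$

We can now say what holds for arbitrary mollifier parameters.

**Theorem 3.3.** *Let $f$ be locally Lipschitz. With probability 1, Algorithm 2.1 has either $f(x^k)\downarrow-\infty$, or $\nu_k\downarrow0$, $\epsilon_k\downarrow0$ and (3.2) for every cluster point $\bar x$ of $\{x^k\}$.*

*Proof.* Let $E_j$ be the event that every iteration $k\ge j$ ends in a failed search. Condition on the samples drawn before iteration $j$. This fixes $x:=x^j$, $\epsilon:=\epsilon_j$, $\nu:=\nu_j$ and $\tau:=t^j_{\min}$. Apply Lemma 3.1 with $y^{kl}:=x+\epsilon u^{kl}$, $k\ge j$. On $E_j$ we have, for all $k\ge j$, $g^k=h^k$, $|h^k|>\nu$ and
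$$f(x-s_kh^k/|h^k|)>f(x)-\beta s_k|h^k|\quad\text{for some }s_k\in[\tau,\epsilon/3].$$
If $g$ is a cluster point of $\{h^k\}$, passing to the limit along a subsequence gives $|g|\ge\nu$ and $f(x-sg/|g|)\ge f(x)-\beta s|g|$ for some $s\in[\tau,\epsilon/3]$. This contradicts (3.1), because $\beta<1$. Thus $\mathbb P(E_j)=0$.

Consider a run outside $\bigcup_jE_j$. If it makes infinitely many reductions, then $\nu_k\downarrow0$, $\epsilon_k\downarrow0$, and Lemma 3.2 applies. If not, it makes infinitely many successful searches while $\beta\nu_kt^k_{\min}$ is eventually constant, so $f(x^k)\downarrow-\infty$. $\square$

To pass from (3.2) to stationarity we must control the errors of the estimates. Define the integrated variance
$$V_R(\alpha):=\int_{B(0,R)}\int_Z|\gamma(y,\alpha,z)-\nabla f_\alpha(y)|^2\,dz\,dy.$$

**Theorem 3.4.** *Let $f$ be locally Lipschitz. Then (C) holds for Algorithm 2.1 if*

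$$\sum_k\mu^{-nk}V_R(\alpha_k)<\infty\quad\text{for }R=1,2,\dots.\tag{3.3}$$

*There are numbers $\bar\alpha_k>0$, depending only on $f$ and $\mu$, such that (3.3) holds whenever $\alpha_k\le\bar\alpha_k$ for all large $k$.*

*Proof.* Let $e_{kl}:=|\gamma^{kl}-\nabla f_{\alpha_k}(x^{kl})|$. Since $\epsilon_k\ge\mu^k\epsilon_1$, the point $x^{kl}$ has a density bounded by $c\mu^{-nk}$, where $c:=1/\operatorname{vol}B(0,\epsilon_1)$. It is also independent of $z^{kl}$. Hence
$$\mathbb E\sum_{k,l}e_{kl}^2\mathbf 1_{\{|x^{kl}|\le R\}}\le cm\sum_k\mu^{-nk}V_R(\alpha_k)<\infty.$$
Consequently, with probability 1,

$$\lim_k\max_l\,e_{kl}\mathbf 1_{\{|x^{kl}|\le R\}}=0\quad\text{for }R=1,2,\dots.\tag{3.4}$$

Take a run satisfying (3.4) and the second alternative of Theorem 3.3. Let $\bar x$ be a cluster point, with $K$ as in (3.2). Fix $\delta>0$ and put $C:=\bar\partial f(\bar x)+B(0,\delta)$, a closed convex set containing all gradients of $f$ near $\bar x$. The cubes $x^{kl}+\alpha_k\mathbb B_\infty$ shrink to $\bar x$ along $K$, so (2.2) gives $\nabla f_{\alpha_k}(x^{kl})\in C$ for large $k\in K$. Thus $\operatorname{dist}(g^k,C)\le\max_le_{kl}\to0$ along $K$, and $0\in C$. As $\delta$ was arbitrary, $0\in\bar\partial f(\bar x)$.

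Finally, (2.2), (2.3) and bounded convergence give $V_R(\alpha)\to0$ as $\alpha\downarrow0$. Choose $\bar\alpha_k$ so that $V_k(\alpha)\le2^{-k}\mu^{nk}$ for $\alpha\le\bar\alpha_k$, and use $V_R\le V_k$ for $k\ge R$. $\square$

*Remark 3.5.* Without (3.3), the second alternative of Theorem 3.3 still gives coordinatewise stationarity. By Lebourg's mean value theorem [Cla83, Thm. 2.3.7], $\gamma_i^{kl}$ is the $i$th coordinate of a subgradient at a point of $x^{kl}+\alpha_k\mathbb B_\infty$. Arguing as above in each coordinate, we find for each $i$ some $v\in\bar\partial f(\bar x)$ with $v_i=0$. So $\bar x$ is stationary if $n=1$ or if $f$ is continuously differentiable near $\bar x$.

## 4. A counterexample

We now show that (3.3) cannot simply be dropped. On $\mathbb R^3$ define

$$f:=\max\{\ell_1,\ell_2,\ell_3\},\qquad \ell_1(x):=3x_1,\quad\ell_2(x):=x_2+3x_3,\quad\ell_3(x):=-x_3.\tag{4.1}$$

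This function is smooth off three planes, so it meets the hypotheses of [Kiw09]. It has no stationary point, because each $\ell_i$ is negative at $(-1,-4,1)$.

**Theorem 4.1.** *Apply Algorithm 2.1 to (4.1) from $x^1=0$, with $(\log\alpha_k)/k\to0$, for instance $\alpha_k=1/k$. Fix any admissible $\nu_1,\beta,\kappa,\underline t,\mu,\theta,m$ and any rule for $t^k_{\rm ini}$. Then*
$$\mathbb P(x^k=0\text{ for all }k)\to1\quad\text{as }\epsilon_1\downarrow0.$$
*In particular, (C) fails for all sufficiently small $\epsilon_1$.*

*Proof.* Suppose $|y|\le\alpha/32$. By positive homogeneity,
$$\gamma_i(y,\alpha,\zeta)=\tfrac12[f(q^+)-f(q^-)],\qquad q^\pm:=2y/\alpha+2P_i^\pm\zeta,\qquad|2y/\alpha|\le\tfrac1{16}.$$

(i) *The third component is always nonnegative.* Indeed, for $i=3$,
$$\ell_1(q^-)=\ell_1(q^+),\qquad\ell_2(q^-)\le\ell_2(q^+),\qquad\ell_3(q^-)\le\tfrac{17}{16}<\tfrac{28}{16}\le\ell_2(q^+).$$
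Hence $f(q^-)\le f(q^+)$.

(ii) *The estimate vanishes on a fixed set of positive volume.* Let $Z_0$ consist of those $z\in Z$ for which $2\zeta^1,2\zeta^2,2\zeta^3$ lie within $\frac1{16}$, in the maximum norm, of $(0,1,1)$, $(0,0,-1)$, $(1,-1,0)$, respectively. Its volume $p$ is positive. For $z\in Z_0$, the points $q^\pm$ used for component $i$ lie within $\frac18$ of the following reference points.

| $i$ | reference points | values of $(\ell_1,\ell_2,\ell_3)$ | largest piece |
|---|---|---|---|
| 1 | $(\pm1,1,1)$ | $(\pm3,\ 4,\ -1)$ | $\ell_2$ |
| 2 | $(0,\pm1,-1)$ | $(0,\ -3\pm1,\ 1)$ | $\ell_3$ |
| 3 | $(1,-1,\pm1)$ | $(3,\ -1\pm3,\ \mp1)$ | $\ell_1$ |

In each row the largest piece leads by at least 1. Moving each coordinate by at most $\frac18$ changes the difference of two pieces by at most $\frac78$, so that piece is also largest at $q^\pm$. It does not involve $x_i$, and therefore $\gamma(y,\alpha,z)=0$.

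(iii) *The iterates do not move.* Suppose $x^k=0$ and $\epsilon_k\le\alpha_k/32$. By (i), $g^k_3\ge0$. If Step 3 is reached, then for all $t>0$,
$$f(td^k)\ge\ell_3(td^k)=tg_3^k/|g^k|\ge0=f(0),$$
so the search fails. Thus $x^{k+1}=0$ in every case. If moreover $z^{k1}\in Z_0$, then $g^k=0$ by (ii), and $\epsilon_{k+1}=\mu\epsilon_k$.

Let $N_k$ count the indices $j<k$ with $z^{j1}\in Z_0$. By the strong law of large numbers, $N_k/k\to p>0$ almost surely. Since $(\log\alpha_k)/k\to0$, the random variable
$$W:=\sup_k\,32\mu^{N_k}/\alpha_k$$
is almost surely finite, and its law does not depend on $\epsilon_1$. On the event $\epsilon_1W\le1$, induction using (iii) gives $x^k=0$ and $\epsilon_k\le\epsilon_1\mu^{N_k}\le\alpha_k/32$ for all $k$. The probability of this event tends to 1 as $\epsilon_1\downarrow0$. $\square$

*Remark 4.2.* (i) The error in [Kiw09] lies in its Lemma 3.7. The proof there argues that an accurate sample must occur at some index of a subsequence $K$ along which $g^k\to0$. But $K$ depends on the samples and may consist entirely of inaccurate ones. In our example, $K=\{k:z^{k1}\in Z_0\}$ is such a subsequence.

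(ii) Bounded level sets do not help. The function $\tilde f(x):=\max\{f(x),|x|_\infty-2\}$ has bounded level sets and satisfies $\tilde f\ge f$. It equals $f$ on $[-1,1]^3$, which contains all points used by the estimates above. The same proof therefore keeps the iterates at the nonstationary point $0$, which also disproves [Kiw09, Thm. 3.9].

## 5. Modifications

The numbers $\bar\alpha_k$ of Theorem 3.4 depend on $f$. Here are three explicit alternatives. The first two are instances of Algorithm 2.1 and keep its sampling cost of $2mn$ evaluations per iteration.

**5.1. Geometric mollifier parameters.** If $f$ is a difference of finite convex functions, then (C) holds with $\alpha_k:=\mu^{(n+1)k}$.

Indeed, $\nabla f$ is then locally of bounded variation [EvG92, §6.3], so
$$\int_{B(0,R)}|\nabla f(y+h)-\nabla f(y)|\,dy\le c_R|h|\quad\text{for }h\in\mathbb B_\infty.$$
Each $\gamma_i(y,\alpha,\zeta)$ is the average of $\partial_if(y+h)$ over a segment of vectors $h\in\alpha\mathbb B_\infty$. Hence $\int_{B(0,R)}|\gamma(y,\alpha,z)-\nabla f(y)|\,dy=O(\alpha)$, uniformly in $z$. The integrand is bounded, and the mean minimizes mean square deviation. Thus $V_R(\alpha)=O(\alpha)$, which gives (3.3).

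**5.2. Random mollifier parameters.** Draw $\log(1/\alpha_k)$ uniformly from $[k!,(k+1)!]$, independently of the samples in Step 1. Then (C) holds for every locally Lipschitz $f$.

The proof is a standard square function estimate (cf. [Dor85]). Fix $R$. Multiplying $f$ by a smooth cutoff leaves $V_R$ unchanged, so we may assume that $f$ has compact support. Since the mean minimizes mean square deviation,
$$V_R(\alpha)\le\sum_{i=1}^n\int_{\mathbb B_\infty}\|\gamma_i(\cdot,\alpha,\zeta)-\gamma_i(\cdot,\alpha,0)\|_{L^2}^2\,d\zeta.$$
The Fourier transform of the difference inside the norm has modulus
$$\frac{2|\sin(\alpha\xi_i/2)|}{\alpha}\,\Big|e^{\mathrm i\alpha\sum_{j\ne i}\xi_j\zeta_j}-1\Big|\,|\hat f(\xi)|\le c_n\min\{\alpha|\xi|^2,\alpha^{-1}\}\,|\hat f(\xi)|.$$
Now $\int_0^\infty\min\{\alpha^2|\xi|^4,\alpha^{-2}\}\,d\alpha/\alpha=|\xi|^2$, so Plancherel's theorem gives
$$I_R:=\int_0^1V_R(\alpha)\,\frac{d\alpha}\alpha\le c_n'\|\nabla f\|_{L^2}^2<\infty.$$
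Therefore $\mathbb E\,V_R(\alpha_k)\le I_R/k!$, and (3.3) holds almost surely. It remains to condition on $\{\alpha_k\}$ and apply Theorem 3.4.

These parameters are far too small for floating-point arithmetic. We do not know whether one deterministic sequence works for all locally Lipschitz functions.

**5.3. Growing samples.** Let $\alpha_k\downarrow0$ be arbitrary. As in [Kiw09, §4.4], let $\gamma^{kl}$ be the mean of $\sigma_k$ estimates at $x^{kl}$, computed from independent draws of $z$. Instead of keeping $\sigma_k$ bounded, require $\sigma_k/\log k\to\infty$. Then (C) holds for every locally Lipschitz $f$.

Lemma 3.1 and Theorem 3.3 are unaffected, because (2.3) is uniform in $z$. Let $L>0$ be a Lipschitz constant of $f$ on $B(0,R)+\mathbb B_\infty$. The mean of $\sigma$ independent variables with values in $[-L,L]$ deviates from its expectation by more than $\eta$ with probability at most $2e^{-\sigma\eta^2/2L^2}$ [Hoe63]. Conditioning on $x^{kl}$ and applying this bound to each coordinate, we obtain
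$$\mathbb P(e_{kl}>\delta,\ |x^{kl}|\le R)\le2n\exp\big(-\sigma_k\delta^2/(2nL^2)\big).$$
The right side is summable in $k$ for every $\delta>0$, so the first Borel–Cantelli lemma gives (3.4). The argument following (3.4) then proves (C).
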